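# Universal Online Matching: Everything between Weight and Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online matching with free disposal, one algorithm can be constant-competitive for weight and for cardinality. These objectives are the two ends of a natural family: the sums $\sum_e\varphi(w_e)$, where $\varphi$ is a nonnegative, nondecreasing, concave utility. We ask for the best ratio that a single randomized algorithm can guarantee for the whole family under adversarial arrivals.

The ratio is not constant, and we determine it almost exactly in each of three parameters, assumed known to the algorithm. With $T$ items, it is $2^{-\sqrt{\log_2 T}}$ up to a factor $O(\log T)$. With total capacity $n$, it is $\Theta(1/\sqrt n)$. With weights in $[1,R]$, it is $1/\log\log R$ up to a factor $O(\log\log\log R)$. The first two bounds also give the optimal ratio for maximizing weight alone when the algorithm can only compare weights.

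## 1 Introduction

Korula, Mirrokni and Zadimoghaddam [13] showed that an online algorithm can approximate the maximum weight and the maximum cardinality of a matching together. Their algorithm divides the items at random between two subroutines and lets both use the full capacity of every bin. They point out that this sharing of capacity fails for two arbitrary weight functions.

Sharing does work for any objectives that rank the items of a bin in the same order, since the bin can then keep its heaviest items. All the objectives $\sum_e\varphi(w_e)$ with $\varphi$ nondecreasing are of this kind. So capacity is no obstacle to serving all of them with one matching. This paper asks how well they can be served.

**Applications in Display Advertising.** The weight of an edge is usually a quality score. Cardinality treats all scores as equally good, while weight takes them at face value. An advertiser's view may lie in between. For example, quality may matter up to a satisfactory level $\theta$ and no further, which gives $\varphi(w)=\min(w,\theta)$. A publisher who does not know $\varphi$ would like a guarantee that holds for every choice of it.

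**Problem Formulation.** Bins $a$ with positive integer capacities $n(a)$ are known in advance. Items arrive in an order fixed by an oblivious adversary. Each item $i$ reveals its edges and their weights $w_{ia}>0$, and is at once assigned to a neighbor or discarded. Disposal is free: bin $a$ retains the $n(a)$ heaviest items assigned to it. We write ALG for the retained matching.

A *utility* is a nondecreasing concave function $\varphi:(0,\infty)\to[0,\infty)$, and $\varphi(M)=\sum_{e\in M}\varphi(w_e)$. Thus $\varphi(w)=1$ gives cardinality and $\varphi(w)=w$ gives weight. An algorithm is *$\gamma$-universal* on a class of instances if
$$\mathbb E[\varphi(\mathrm{ALG})]\ \ge\ \gamma\cdot\max_M\varphi(M)$$
for every instance in the class and every utility $\varphi$. The maximum is over matchings that respect the capacities.

We consider three classes: at most $T$ items, total capacity at most $n$, and all weights in $[1,R]$. In each class the algorithm knows the bound, and the other two parameters are unrestricted. Let $\gamma_{\rm items}(T)$, $\gamma_{\rm cap}(n)$ and $\gamma_{\rm range}(R)$ be the suprema of the achievable ratios. Throughout, $\log$ has base 2.

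**Results and Techniques.** There are reasons to expect a constant. Offline, taking edges greedily by weight gives ratio $1/2$ for all utilities at once. Online, any one utility admits ratio $1/2$, and any $k$ of them admit ratio $1/(k+1)$ by the argument of [13]. Our main result shows that the truth is below every inverse polylogarithm of $T$, but above every inverse polynomial.

**Theorem 1.** *There are constants $c,C>0$ such that, for all large $T$,*
$$\frac{c}{\log T}\cdot 2^{-\sqrt{\log T}}\ \le\ \gamma_{\rm items}(T)\ \le\ C\log T\cdot 2^{-\sqrt{\log T}}.$$

**Theorem 2.** *For all $n\ge4$,*
$$\frac1{2\sqrt n+1}\ \le\ \gamma_{\rm cap}(n)\ \le\ \frac2{\lfloor\sqrt n\rfloor}.$$

The hard instances for these theorems use an enormous range of weights. This is unavoidable, because the dependence on the range is only doubly logarithmic. For comparison, one subroutine per weight scale, in the style of [13], gives ratio $\Omega(1/\log R)$.

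**Theorem 3.** *There are constants $c,C>0$ such that, for all large $R$,*
$$\frac{c}{\log\log R}\ \le\ \gamma_{\rm range}(R)\ \le\ \frac{C\log\log\log R}{\log\log R}.$$

We do not close the remaining gaps. All three hardness results use only unit capacities and the capped utilities $\min(w,\theta)$.

The theorems also bear on the single-objective problem. Call an algorithm *ordinal* if applying a strictly increasing map to the weights does not change its behavior.

**Corollary 1.** *The bounds of Theorems 1 and 2 also hold for the best competitive ratio of a randomized ordinal algorithm for weight alone, on the same classes of instances.*

*Proof.* Our algorithms for those theorems are ordinal. Conversely, suppose an ordinal algorithm is $\gamma$-competitive for weight. Apply its guarantee to the weights $\varphi(w)+\delta w$ and let $\delta\to0$. This shows that it is $\gamma$-universal. ∎

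Here is the intuition for the exponent in Theorem 1. The adversary offers new edges to bins that already hold heavy items. To avoid wasting items on those bins, a subroutine must lock them for a while. The right number to lock depends on how the optimal matching is spread over time.

A subroutine that receives a $2^{-d}$ share of the items can misjudge this number by a factor of about $2^d$. We therefore cut time into a hierarchy with branching about $2^d$ and make one binary guess per level. This needs about $2^{(\log T)/d}$ subroutines, and we can afford $2^d$. The two quantities meet at $d=\sqrt{\log T}$. The hard instance follows the same recursion.

**Related Work.** For cardinality, the optimal ratio is $1-1/e$ [11]. Feldman et al. [8] introduced free disposal in this setting and obtained the same ratio for weight with large capacities. For unit capacities, Fahrbach et al. [6] first beat $1/2$, and Farhadi and Hajiaghayi [7] recently reached $0.6$. By Corollary 1, comparisons alone give no constant ratio in this model.

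The closest work is [13]. For weight and cardinality together, it gives a common ratio of $1/3$ in general and the optimal $(1-e^{-2})/2$ for large capacities. Esfandiari, Korula and Mirrokni [5] treat further pairs of objectives, including submodular ones. Banerjee, Deo-Campo Vuong and Kleinberg [2] show that water-filling is optimal for many objectives at once, but their objectives are functions of the loads of the bins. We know of no earlier bounds for all utilities of the edge weights.

Constant ratios for ordinal matching are known offline [1] and under random arrivals [9]. With adversarial arrivals and free disposal, Jiang and Zhang [10] show that the optimal ordinal ratio is $1/2$ when edges arrive as a growing tree.

Several of our tools have known sources.

- Random splitting with shared capacity, and phases of rapidly growing weights, come from [13].
- Repeatedly narrowing an interval of values is familiar from lower bounds for quantile summaries [4].
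- The hierarchy of blocks resembles that of Munro and Paterson [14]. Our count of guesses was suggested by the Kolmogorov–Tikhomirov covering of Lipschitz functions [12].
- Section 4 uses exponential weights; see [3].

## 2 Hardness Instances

All capacities in this section are one. Let $N_\theta(M)$ be the number of edges of $M$ with weight at least $\theta$, and let $\varphi_\theta(w)=\min(w/\theta,1)$. If there are $n$ bins, and $\theta$ and all weights are powers of $K$, then
$$N_\theta(M)\ \le\ \varphi_\theta(M)\ \le\ N_\theta(M)+n/K. \tag{1}$$

The first two constructions are strategies in the following *marking game*. The adversary presents items with exactly $D$ edges each. After each item, an opponent marks one of its edges. Eventually the adversary stops and names three things:

- the weight $\theta$ of some edge;
- a nonempty matching $M$ of marked edges, all of weight at least $\theta$;
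- a set $S$ of bins such that every edge of weight at least $\theta$ belongs to $M$ or ends in $S$.

**Lemma 1.** *Suppose a strategy uses at most $n$ bins and $T$ items, and always ends with $|S|\le\epsilon|M|$. Then no algorithm is $\gamma$-universal on instances of this size for any $\gamma>1/D+\epsilon$.*

*Proof.* The game tree is finite, so finitely many weights occur in it. Replace them by powers of $K$, preserving their order.

Fix an algorithm. For each item, mark the edge that the algorithm is least likely to use, given the input so far. That edge is used with probability at most $1/D$. The marks depend on the algorithm but not on its coins, so they define a fixed instance. On this instance,
$$\mathbb E[N_\theta(\mathrm{ALG})]\le |M|/D+|S|,\qquad \varphi_\theta(M)=|M|.$$
By (1), the ratio is at most $1/D+\epsilon+n/K$. Let $K\to\infty$. ∎

The same proof works if every bin has capacity $z$ and every item is repeated $z$ times: mark the edge with the smallest expected share of the copies. So large capacities do not restore a constant ratio.

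### 2.1 Instances with Few Bins

Let $D=\lfloor\sqrt n\rfloor$. The adversary keeps a list of distinct bins $a_1,\dots,a_\ell$, each either *active* or *retired*. It also keeps numbers $\infty=t_0>t_1>\dots>t_\ell>z$. Initially the list is empty and $z=0$. Three invariants hold:

1. Every edge of weight above $z$ ends in a listed bin.
2. Every edge of $a_j$ has weight at most $t_j$.
3. A retired bin $a_j$ has exactly one edge of weight above $z$. This edge is marked and has weight $t_j$.

In each step, the adversary first appends unlisted bins as active ones until $D$ bins are active. It gives them decreasing numbers $t_j$ above $z$. Invariant 2 holds for them by Invariant 1. It then presents an item with an edge of weight $w_j\in(t_j,t_{j-1})$ to each active bin $a_j$.

Suppose the edge to $a_i$ is marked. The adversary sets $z=t_i$ and deletes all bins after $a_i$ from the list. It then sets $t_j=w_j$ for each active $j\le i$, and retires $a_i$. All edges of the deleted bins, and all earlier edges of $a_i$, have weight at most the new $z$. So the invariants are preserved.

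The adversary stops when the list contains $D(D-1)$ retired bins. The list therefore never has more than $D^2\le n$ entries. To see that the game ends, read the list as a word over the alphabet active $<$ retired. Each step leaves the first $i-1$ letters unchanged and increases the $i$th. So the word increases lexicographically, and there are finitely many words.

At the end, let $\theta=t_\ell$. Let $M$ consist of the edges in Invariant 3, and let $S$ be the set of active bins. Then $|S|\le D-1=|M|/D$. Lemma 1 gives $\gamma_{\rm cap}(n)\le2/D$, the upper bound of Theorem 2.

### 2.2 Instances with Few Items

The strategy above may take exponentially many steps. We obtain a faster one by running partial strategies side by side.

A *gadget* is given an open interval $J$ of weights and a set of bins. While it runs, it attaches a fixed number of edges, called its *width*, to every new item. These edges go to distinct bins of its set and have weights in $J$. Other gadgets may attach edges to the same item, so the mark need not fall on one of its edges.

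A gadget halts only just after one of its own edges is marked. It then outputs a nonempty open interval $J'\subseteq J$, a matching $M$ of its marked edges, and a set $S$ of bins, with the following property.

> $(*)$ None of its edges has weight in $J'$. All edges of $M$ lie above $J'$. Each of its edges above $J'$ belongs to $M$ or ends in $S$.

**Lemma 2.** *Let $0\le k\le j\le m/2$, where $j,k$ and $m\ge2$ are integers. There is a gadget $G(j,k)$ of width $\binom jk$ on $2(j+1)m^k$ bins that halts after at most $(2m)^j$ of its edges have been marked. Its output satisfies*
$$|M|\ge m^k,\qquad |S|\le\frac{j(j+1)}m\,|M|.$$

*Proof.* For $k=0$, offer a single bin strictly increasing weights in $J$ until one of these edges is marked. Let $M$ be that edge and $S=\emptyset$. Let $J'$ be the open interval between its weight and the previous weight, or $\inf J$ if there is no previous weight.

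For $k\ge1$, use induction on $j$. The gadget works in rounds. Between rounds it keeps a triple $(J',M,S)$ satisfying $(*)$, initially $(J,\emptyset,\emptyset)$. It halts once $|M|\ge m^k$.

To begin a round, split $J'$ into an upper and a lower open interval. Start a fresh $G(j-1,k-1)$ on the upper interval. If $k<j$, also start a fresh $G(j-1,k)$ on the lower one. Give them disjoint sets of bins that avoid the bins of $M$. There are enough bins, because
$$m^k+2jm^{k-1}+2jm^k\le2(j+1)m^k.$$
The total width is $\binom jk$ by Pascal's rule.

The round ends when one of the two gadgets halts. Replace $J'$ by that gadget's output interval, and add its output matching and set to $M$ and $S$. If the lower gadget halted, also add all $2jm^{k-1}$ bins of the upper gadget to $S$.

We check $(*)$. Edges from earlier rounds avoid the old interval, so they stay on the same side of the new one. If the upper gadget halted, all edges of the lower gadget lie below the new interval. If the lower gadget halted, all edges of the upper gadget lie above it and end in $S$. Also, $M$ remains a matching, since its new bins avoid its old ones and each item has only one marked edge.

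Every round adds at least $m^{k-1}$ edges to $M$, so there are at most $m$ rounds. Each round contains at most $2(2m)^{j-1}$ marks. This proves the bound on the number of marks.

Finally, a round ended by the lower gadget adds at least $m^k$ edges, so it is the last round. Hence
$$|S|\le\frac{(j-1)j}{m}|M|+2jm^{k-1}\le\frac{j(j+1)}m|M|.\qquad∎$$

*Proof of the upper bound in Theorem 1.* Let $\lambda=\sqrt{\log T}$, and let $d$ be the largest integer with $d+\log d+1\le\lambda$. Set $m=d^22^d$. Run $G(d,\lfloor d/2\rfloor)$ alone, and let $\theta$ be the least weight in its output matching.

Every item carries a mark, so the number of items is at most $(2m)^d$. This is at most $T$, because
$$d\log(2m)=d(d+2\log d+1)\le(d+\log d+1)^2\le\log T.$$
The width is at least $2^d/(d+1)$, and $|S|\le2^{1-d}|M|$. Lemma 1 bounds the ratio by $(d+3)2^{-d}$. By the maximality of $d$, we have $2^{-d}<4(d+1)2^{-\lambda}$. So the ratio is $O(\lambda^22^{-\lambda})$. ∎

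### 2.3 Instances with Bounded Weights

Let $D\ge2$, $B=D+1$ and $K=DB^D$. There are groups of bins $A_0,\dots,A_{D-1}$ with $|A_j|=B^j$. There are $B^{D-1}$ items, each adjacent to every bin. For each $j$, cut the items into consecutive *$j$-phases* of $B^j$ items.

All edges from one $j$-phase to $A_j$ have the same weight. This weight increases from each $j$-phase to the next, and it exceeds all weights of edges to $A_{j+1}$. Fewer than $B^D$ weights are needed, and we take them to be $1,K,K^2,\dots$.

For any algorithm, some group $A_j$ receives at most a $1/D$ share of the items in expectation. So in some $j$-phase it receives at most $B^j/D$ items in expectation. End the input after that phase, and let $\theta$ be the phase's weight on $A_j$. The optimum for $\varphi_\theta$ is at least $B^j$, whereas (1) gives
$$\mathbb E[\varphi_\theta(\mathrm{ALG})]\le\frac{B^j}D+\sum_{i<j}B^i+\frac1D\le\frac{3B^j}D.$$

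The largest weight is below $K^{B^D}$, and $\log\log K^{B^D}=O(D\log D)$. We can therefore take $D=\Omega(\log\log R/\log\log\log R)$. This proves the upper bound of Theorem 3.

## 3 Algorithms for Arbitrary Weights

We may assume unit capacities, by splitting each bin $a$ into $n(a)$ copies. Let $\mathrm{OPT}(\theta)=\max_MN_\theta(M)$. It suffices to prove
$$\mathbb E[N_\theta(\mathrm{ALG})]\ge\gamma\cdot\mathrm{OPT}(\theta)\quad\text{for every }\theta. \tag{2}$$
Indeed, on the finitely many weights of an instance, every utility is a nonnegative combination of threshold indicators. In each analysis we fix $\theta$ and call an edge *heavy* if its weight is at least $\theta$. Ties are broken by fixed orders on the bins and slots.

### 3.1 Locking a Random Number of Bins

Let $m=\lceil\sqrt n\rceil$. For each item, draw $r$ uniformly from $\{0,\dots,m-1\}$. Lock the $r$ bins that currently hold the largest weights, counting an empty bin as holding 0. Assign the item along its heaviest edge to an unlocked bin, if it has one.

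*Proof of the lower bound in Theorem 2.* Call a bin *good* once it has received a heavy edge. Let $Y$ be the final number of good bins, and let $Y'=\min(Y,m)$. Fix a matching of $x=\mathrm{OPT}(\theta)\le n$ heavy edges. Call its edge $(i,a)$ *open* if, when $i$ arrives, $a$ is not good and fewer than $m$ bins are good. Let $O$ be the number of open edges.

When the item of an open edge arrives, $r$ equals the number of good bins with probability $1/m$. In that case exactly the good bins are locked, and a new bin becomes good. Hence $\mathbb E[Y']\ge\mathbb E[O]/m$.

If $Y<m$, then $O\ge x-Y'$. If $Y\ge m$, then $x\le\sqrt n\,Y'$. In both cases $O\ge x-\sqrt n\,Y'$. Therefore $(m+\sqrt n)\,\mathbb E[Y']\ge x$, which gives (2) with $\gamma=1/(2\sqrt n+1)$. ∎

### 3.2 Slots and Requests

The remaining algorithms randomize only at the last step. Give every bin $b$ *slots*, each with the same edges as the bin. For each item, a deterministic procedure makes at most $b$ *requests*, where a request is an edge from the item to a slot. We pad the list to length $b$ with empty requests and carry out one entry chosen uniformly at random. The procedure is not told which one.

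**Lemma 3.** *If $Y$ slots receive a heavy request, then $\mathbb E[N_\theta(\mathrm{ALG})]\ge(1-1/e)\,Y/b$.*

*Proof.* Consider a bin with $y\le b$ such slots. Let $p_i$ be the probability that item $i$ is assigned to it along a heavy edge. These events are independent across items, and $\sum_ip_i\ge y/b$. So the bin retains a heavy edge with probability at least $1-e^{-y/b}\ge(1-1/e)y/b$. Sum over the bins. ∎

### 3.3 A Hierarchy of Locks

Let $d$ be a large integer, and set
$$b=2^d,\qquad m=\left\lfloor\frac{2^d}{4d^4}\right\rfloor,\qquad q=2d^3m,\qquad\epsilon=\frac1{2d^2}.$$
Note that $dq+1\le b$.

For $0\le k\le j\le d$ we define a procedure $P(j,k)$. It is given a fixed set $U$ of slots and processes at most $m^j$ consecutive items. Its target is a heavy matching of size between $m^{k-1}$ and $m^k$.

If $k=0$, the procedure requests each item's heaviest edge into $U$, if there is one.

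If $k\ge1$, it cuts its items into at most $m$ consecutive *blocks* of $m^{j-1}$ items, the last possibly shorter. The *value* of a slot is the largest weight requested for it so far within this call, including recursive calls, or 0 if there is none. The procedure keeps a set $Z$, initially empty. At the start of each block it does the following.

1. It adds to $Z$ the $dm^{k-1}$ slots of highest value in $U\setminus Z$. It then starts a fresh $P(j-1,k-1)$ on $U\setminus Z$.
2. If $k<j$, it lets $H$ be the $m^k$ slots of highest value in $U$. It then starts a fresh $P(j-1,k)$ on $U\setminus H$.

When fewer slots are available than a step asks for, it takes them all. Both recursive calls see the entire block, and their requests are the requests of $P(j,k)$. By induction, $P(j,k)$ makes at most $\binom jk$ requests per item.

The locks in $Z$ are few and last for the whole call. The locks in $H$ are many and last for one block. The first kind suits a matching spread over many blocks, and the second suits a matching concentrated in a few.

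An *$r$-fold matching into $U$* is a set of items with pairwise disjoint subsets of $U$, where each item's subset consists of at least $r$ slots joined to it by heavy edges. Its size is its number of items. We use one simple fact:

> If $z$ slots are deleted, at most $z/q$ items lose more than $q$ slots. The other items form an $(r-q)$-fold matching.

**Lemma 4.** *Suppose the items of a call to $P(j,k)$ contain a $(jq+1)$-fold matching into $U$ of size $x\le m^k$. Let $Y$ be the number of slots that receive a heavy request in this call. Then*
$$x\le(1+2/d)^j\,Y+j\epsilon m^{k-1}.$$

*Proof.* If $k=0$, then $x\le1$, and an item with a heavy edge into $U$ makes a heavy request. So $x\le Y$.

For $k\ge1$, use induction on $j$. We may assume $Y<m^k$, since otherwise $x\le Y$. Put $A=(1+2/d)^{j-1}$. Call a slot *good* once its value is at least $\theta$. Let $x_s$ be the number of matched items in block $s$, and let $Y_s$ be the number of slots that first become good during block $s$. Then $\sum_sY_s=Y$. We divide the blocks into three kinds.

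*Large blocks* are those with $x_s>m^{k-1}$. They exist only if $k<j$, since a block has at most $m^{j-1}$ items. As $Y<m^k$, the set $H$ contains every slot that is good at the start of the block. So each slot that receives a heavy request from the call in Step 2 is counted in $Y_s$.

Deleting $H$ costs at most $m^k/q\le\epsilon m^{k-1}$ items. The induction hypothesis gives
$$x_s\le AY_s+j\epsilon m^{k-1}\le AY_s+\frac{x_s}{2d}.$$
Therefore $x_s\le(1+1/d)AY_s$.

*Dirty blocks* are those with $x_s\le m^{k-1}$ in which some good slot lies outside $Z$ just after Step 1. In such a block, all $dm^{k-1}$ slots just added to $Z$ are good. A slot enters $Z$ only once, so there are at most $Y/(dm^{k-1})$ dirty blocks. Together they contain at most $Y/d$ matched items.

*Clean blocks* are all the others. In a clean block, each slot that receives a heavy request from the call in Step 1 is counted in $Y_s$. The final set $Z$ has at most $dm^k$ slots. Deleting it costs at most $dm^k/q=\epsilon m^{k-1}$ items over all blocks together.

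Let $x'_s\le m^{k-1}$ be the number of surviving items in a clean block. The induction hypothesis gives
$$x'_s\le AY_s+(j-1)\epsilon m^{k-2}.$$
There are at most $m$ blocks. So the clean blocks contain at most $A\sum_{s\text{ clean}}Y_s+j\epsilon m^{k-1}$ matched items.

Adding the three bounds and using $A\ge1$, we get
$$x\le(1+1/d)AY+Y/d+j\epsilon m^{k-1}\le(1+2/d)AY+j\epsilon m^{k-1}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Let $\lambda=\sqrt{\log T}$ and $d=\lceil\lambda+2\log\lambda\rceil+2$. Put $\delta=2\log d+3/2$. For large $T$ we have $m\ge2^d/(8d^4)$ and $d-\delta\ge\lambda+1/4$. Hence
$$\log m^d\ge d(d-2\delta)=(d-\delta)^2-\delta^2\ge\lambda^2,$$
so $T\le m^d$.

Run $P(d,0),\dots,P(d,d)$ in parallel, each on all items and all slots. Together they make at most $\sum_k\binom dk=b$ requests per item.

Let $x=\mathrm{OPT}(\theta)\ge1$, and choose $k\in\{0,\dots,d\}$ with $m^{k-1}<x\le m^k$. An optimal heavy matching gives a $b$-fold matching of size $x$, and $b\ge dq+1$. Lemma 4 for $P(d,k)$ yields $x\le e^2Y+x/(2d)$, so $Y\ge x/(2e^2)$.

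By Lemma 3, inequality (2) holds with $\gamma=\Omega(1/b)$. Finally, $b\le8\lambda^22^\lambda$. ∎

## 4 Algorithm for Bounded Weights

Round every weight down to a power of two. This loses at most a factor of 2, because every utility satisfies $\varphi(w/2)\ge\varphi(w)/2$. It then suffices to prove (2) for the rounded weights. Rename these weights $1,\dots,L$, where $L=\lfloor\log R\rfloor+1\ge3$.

Let $\ell=\ln L$, and give each bin $b=\lceil4\ell\rceil$ slots. We first design a procedure for one size of the optimum, and then combine the sizes.

### 4.1 A Procedure for One Size

Fix an integer $k\ge24\ell$, and put $\eta=\ell/k$ and $\sigma=1/(4k)$. Procedure $Q_k$ keeps two numbers for each slot $s$, both initially 0. The *value* $h_s$ is the largest weight that it has requested for $s$. The *lock* $g_s$ is a weight up to which it ignores edges to $s$. For $\theta\in\{1,\dots,L\}$, define:

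- $Y(\theta)$, the number of slots with $h_s\ge\theta$;
- $X(\theta)$, the number of slots with $g_s\ge\theta$;
- $V(\theta)$, the number of requests of weight at least $\theta$.

Call $\theta$ *live* if $Y(\theta)<k$. Every threshold above a live one is live. For live $\theta$, set
$$\mu(\theta)=(1+\eta)^{V(\theta)}(1-12\eta)^{Y(\theta)}(1+\sigma)^{X(\theta)}.$$
Set $\mu(\theta)=0$ otherwise, and let $F(z)=\sum_{\theta\le z}\mu(\theta)$.

When an item arrives, $Q_k$ repeats the following steps.

1. Among the item's edges, to a slot $s$ and of weight $w$, such that $w$ is live and $w>g_s$, take the heaviest. If there is none, stop.
2. If $F(w)\le2F(h_s)$, set $g_s=w$ and return to Step 1.
3. Otherwise request the edge, set $h_s=w$, and stop.

**Lemma 5.** *$Q_k$ makes at most $kL$ requests in total. If $\mathrm{OPT}(\theta)>50k$, then at least $k$ slots receive a heavy request from $Q_k$.*

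*Proof.* A request of weight $w$ has $w>h_s$. So it increases $Y(w)$, which was below $k$. This proves the first claim.

For the second claim, consider the potential
$$\Phi=F(L)+\frac1{2k}\sum_s\max\{0,\ 2F(h_s)-F(g_s)\}.$$
Initially $\Phi=L$. We show that it never increases.

Only slots whose value is a live threshold have $F(h_s)>0$, and there are fewer than $k$ of them. Whenever at most $k$ slots have $F(h_s)>0$ and all values and locks are held fixed, the following two facts hold.

- Raising positive entries of $\mu$ by a total of $\Delta$ raises $\Phi$ by at most $2\Delta$.
- Lowering entries of $\mu$ by a total of $\Delta$ lowers $\Phi$ by at least $\Delta/2$.

Consider Step 2, and let $\Delta=F(w)-F(g_s)$. Since $F(w)\le2F(h_s)$, raising the lock with $\mu$ fixed lowers $\Phi$ by exactly $\Delta/(2k)$. The update of $X$ then raises $\mu$ by a total of $\sigma\Delta$. This raises $\Phi$ by at most $2\sigma\Delta=\Delta/(2k)$.

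Now consider Step 3, carried out in three parts.

- First update $V$, and let $f$ be the resulting value of $F(w)$. This raises $\Phi$ by at most $2\eta f$. We still have $F(h_s)<f/2$.
- Next raise $h_s$ to $w$ with $\mu$ fixed. This raises $\Phi$ by at most $f/k\le\eta f$. At most $k$ slots now have $F(h_s)>0$.
- Last, update $Y$. The entries of $\mu$ above the old $h_s$ and up to $w$ sum to more than $f/2$. Each is multiplied by $1-12\eta$ or becomes zero. So $\mu$ falls by at least $6\eta f$, and $\Phi$ falls by at least $3\eta f$.

Thus $\Phi\le L$ throughout.

Suppose $\theta$ is live at the end, so that $\mu(\theta)\le L$. Since $12\eta\le1/2$, we have $(1-12\eta)^{Y(\theta)}\ge e^{-24\eta k}=L^{-24}$. Taking logarithms and using $\ln(1+y)\ge y/2$ on $[0,1]$ gives $\eta V(\theta)/2+\sigma X(\theta)/2\le25\ell$. Equivalently,
$$V(\theta)+\frac{X(\theta)}{4\ell}\le50k.$$

Take any edge $(i,a)$ of an optimal heavy matching. Its weight was live throughout. So either $i$ made a heavy request, or all $b$ slots of $a$ have locks at least $\theta$. Hence $\mathrm{OPT}(\theta)\le V(\theta)+X(\theta)/b\le50k$. It follows that if $\mathrm{OPT}(\theta)>50k$, then $\theta$ is not live at the end, that is, $Y(\theta)\ge k$. ∎

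### 4.2 Combining the Sizes

*Proof of the lower bound in Theorem 3.* Let $k_0=\lceil24\ell\rceil$. Run a separate $Q_k$ for each $k=k_0,2k_0,4k_0,\dots$ up to the number of bins. Among the procedures that make a request for an item, pass on the requests of the $b$ with smallest $k$, and drop the rest. The procedures are not told about dropped requests.

A request of $Q_k$ is dropped only if some $Q_{k'}$ with $k'\le k/2^b$ makes a request for the same item. By Lemma 5, this happens for at most $2kL/2^b$ items. This number is at most $k/2$, because $2^b\ge L^{4\ln2}\ge4L$.

Let $x=\mathrm{OPT}(\theta)$. If $x>50k_0$, choose $k$ with $50k<x\le100k$. By Lemma 5, at least $k/2\ge x/200$ slots receive a heavy request that is not dropped. Lemma 3 then gives $\mathbb E[N_\theta(\mathrm{ALG})]=\Omega(x/\ell)$.

If $1\le x\le50k_0$, the rule that assigns every item along its heaviest edge retains at least one heavy edge. This is again $\Omega(x/\ell)$.

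Choose between the two algorithms with a fair coin before the first item arrives. Then (2) holds for every $\theta$ with $\gamma=\Omega(1/\ell)=\Omega(1/\log\log R)$. ∎

## References

1. E. Anshelevich and S. Sekar. Blind, greedy, and random: Algorithms for matching and clustering using only ordinal information. In *AAAI*, 2016.
2. S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg. Majorization minimax optimality: A new analysis paradigm for online resource allocation. arXiv:2612.04735, 2026.
3. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
4. G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.
5. H. Esfandiari, N. Korula, and V. Mirrokni. Bi-objective online matching and submodular allocations. In *NIPS*, 2016.
6. M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam. Edge-weighted online bipartite matching. In *FOCS*, 2020.
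7. A. Farhadi and M. Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.
8. J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.
9. M. Hoefer and B. Kodric. Combinatorial secretary problems with ordinal information. In *ICALP*, 2017.
10. T. Jiang and Y. Zhang. Edge arrival online matching: The power of free disposal on acyclic graphs. arXiv:2410.21727, 2024.
11. R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.
12. A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.
13. N. Korula, V. S. Mirrokni, and M. Zadimoghaddam. Bicriteria online matching: Maximizing weight and cardinality. In *WINE*, 2013.
14. J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12:315–323, 1980.
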